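# Tight bounds for ascending auctions in Fisher markets on trees when money arrives online

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Jain, Talwar and Vazirani computed the Fisher equilibrium of a single-source tree network by raising and lowering edge prices, and asked for an auction-based algorithm. We determine what such an algorithm can achieve when money arrives online, prices may only rise, and every buyer's demand must be served after each arrival. Its *factor* is the worst ratio of the value of all capacity to the money in the market, so factor 1 means exact equilibrium.

A tree with three edges already forces factor $2/\sqrt3$. For single-source trees with $m$ edges, the optimal worst-case factor is $(1+o(1))\ln\ln\ln m$. With $k$ sources it is $(1+o(1))\ln\ln(k+\ln m)$. If only the prices of whole routes must rise, it is 1 for one source and $(1+o(1))\ln\ln k$ for $k$ sources. Finally, to hold factor $1+\epsilon$ on single-source trees for a fixed $\epsilon>0$, price reductions worth $\Theta(\log\log\log m)$ times the total money are sufficient and, in the worst case, necessary. The lower bounds are unconditional.

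*Keywords:* Fisher equilibrium; Gross substitutability; Ascending auction; Online algorithm; Lower bound

## 1. Motivation

In the rate control model of Kelly, Maulloo and Tan [13], links post prices and each user buys as much flow along a fixed route as his money allows. This is a Fisher market with Leontief utilities. Garg, Jain, Talwar and Vazirani [7] solved it in strongly polynomial time on trees with one source. Their algorithm never lowers the price of a route, but it does lower the prices of edges. They asked for an auction-based algorithm for trees or acyclic graphs, in the style of Garg and Kapoor [9].

The auction of [9] has two features that suit a network. Prices never fall, and any buyer with unspent money may bid next. When more money enters the market, the bidding therefore resumes where it stopped. The question in [7] does not define an auction, and we take rising prices and this ability to resume as the definition. The second requirement is essential: if all budgets are given at the start, the ascending price algorithm of Jain and Vazirani [10] solves the single-source case exactly.

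We show that no auction with both features stays within a constant factor of equilibrium on all single-source trees. We also give an auction that matches the lower bound, including its leading constant. The table lists the optimal worst-case factors for trees with $m$ edges, up to a multiplier $1+o(1)$.

| | one source | $k$ sources |
|---|---|---|
| edge prices only rise | $\ln\ln\ln m$ | $\ln\ln(k+\ln m)$ |
| route prices only rise | exactly 1 (essentially [7,10]) | $\ln\ln k$ |

Thus the price reductions of [7] cannot be removed in the online setting. Its weaker invariant, that route prices only rise, cannot be kept at a constant factor when there are many sources.

## 2. Outline

Section 3 recalls the market and Section 4 reviews earlier work. Section 5 defines the problem and gives a small example. Section 6 derives two inequalities connected with the dual convex program. Section 7 states the theorems and describes the adversary and the auction. Section 8 contains the proofs, and Section 9 lists open questions.

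## 3. Market equilibrium

### 3.1. Fisher equilibrium

Each edge $e$ has a capacity $c_e>0$. Buyer $i$ has a fixed nonempty route $P_i$ from his source to his sink, and a budget $m_i\ge0$. Let $M=\sum_i m_i$. For prices $p\ge0$ and a set of edges $P$, put

$$p(P)=\sum_{e\in P}p_e,\qquad V(p)=\sum_e c_ep_e,\qquad f_e(p)=\sum_{i:\,e\in P_i,\ m_i>0}\frac{m_i}{p(P_i)}.$$

We call $V(p)$ the *value* of the network and $f_e(p)$ the *load* of $e$. The prices are *feasible* if $f_e(p)\le c_e$ for every $e$. In that case

$$V(p)-M=\sum_e p_e\,(c_e-f_e(p))\ge0$$

is the value of the unsold capacity. Feasible prices are a *Fisher equilibrium* exactly when this quantity is zero.

### 3.2. Approximate equilibrium

Feasible prices form a *$\rho$-equilibrium* if $V(p)\le\rho M$.

One could also relax the buyers' side. Suppose that $V(p)\le\beta M$ and that some flow within the capacities gives each buyer a $1/\gamma$ fraction of his demand. Then $\gamma p$ is a $\beta\gamma$-equilibrium. Our lower bounds on $\rho$ therefore apply to $\beta\gamma$ as well.

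## 4. Literature related to auctions and online pricing

The related work falls into three groups.

The first concerns ascending algorithms with given budgets. Garg and Kapoor [9] treat linear utilities. Garg, Husić and Végh [8] extend auctions to weak gross substitute demands, and suspect that auctions go no further. Our results give a quantitative form of that limitation for network markets with online money. Jain and Vazirani [10] solve single-source networks of any shape. They also show that these markets are competition monotone: more money for one buyer never gives another buyer more flow.

The second concerns markets that change or whose prices adapt. Tâtonnement converges for Leontief buyers [4] and can track certain drifting markets [5]. Jalota and Ye [11] price a Fisher market with randomly arriving buyers. These methods move prices in both directions. Buchbinder et al. [2] use a matroid market whose equilibrium prices rise as buyers arrive. We know of no earlier bounds for the problem of Section 5.

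The third is online covering, from which we borrow several tools.

- The multiplicative update in Section 7.2, and the packing solution that it generates, follow Alon et al. [1] and Buchbinder and Naor [3].
- The halving adversary in Section 8.3 is standard; see [1].
- Our single-source adversary is inspired by the nested instances for Meyerson's parking permit problem [14].
- Rounding costs to leave few relevant choices per request gives $O(\log\log n)$ fractional covering ratios in [6,15].

Covering lower bounds do not transfer directly to a market, because every request brings money that the auction may use. The optimal factor turns out to be about the *logarithm* of the corresponding covering ratio.

## 5. Problem statement

The network and the routes are known, and all budgets start at zero. At step $t$, some buyer adds $\mu_t>0$ to his budget. We call this a *bid*, write $P_t$ for its route, and put $M_t=\mu_1+\dots+\mu_t$.

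**Definition 1** (*Open auction*). An open auction starts from $p^0=0$. After bid $t$ it posts prices $p^t$ that depend only on the first $t$ bids and are feasible for the current budgets. It has *factor* $\rho$ if $V(p^t)\le\rho M_t$ for all bid sequences and all $t$. It is *edge-ascending* if no $p^t_e$ ever decreases, and *route-ascending* if no buyer's route price ever decreases.

Randomization does not improve the factor. Suppose a randomized auction is always feasible and ascending, and has $\mathbb E\,V(p^t)\le\rho M_t$ on every fixed sequence. By convexity of $1/x$, the prices $\mathbb E\,p^t$ form a deterministic auction of the same kind with factor $\rho$.

**Example.** An edge of capacity 2 leaves the source and is followed by two leaf edges of capacities 1 and 2. Call the three prices $x,y,z$, and consider an edge-ascending open auction with factor $\rho\le2$.

The first sink bids 1. Then $x+y\ge1$ and $2x+y\le\rho$, so $y\ge2-\rho$ from now on. Next the second sink bids 1. Now $2x+y+2z\le2\rho$, so the two route prices are at most $\rho+y/2$ and $\rho-y/2$. Feasibility of the top edge gives $\rho^2-\rho\ge y^2/4\ge(2-\rho)^2/4$. Hence $\rho\ge2/\sqrt3$.

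**Definition 2** (*Strahler number*). In a rooted tree, a leaf edge has $\sigma(e)=1$. For any other edge, $\sigma(e)$ is the maximum of $\sigma$ over its child edges, plus one if the maximum is attained at least twice. The Strahler number of the tree is $s=\max_e\sigma(e)$.

A tree with $m$ edges has $s\le\log_2(m+1)$. Equality holds for a complete binary tree hanging from one edge.

We write $\rho\approx\ell$ if $|\rho-\ell|\le\ln\ell+O(1)$ whenever $\ell$ is defined and at least 1. All constants hidden in $O(\cdot)$ are absolute.

## 6. Convex program and equilibrium

The dual of the Eisenberg–Gale program for the first $t$ bids is, up to an additive constant,

$$\text{Minimize}\quad \Phi_t(p)=V(p)-\sum_{\tau\le t}\mu_\tau\ln p(P_\tau)\qquad\text{subject to } p\ge0 .$$

Since $\partial\Phi_t/\partial p_e=c_e-f_e(p)$, its minimizers are the equilibria. The same derivative shows that raising feasible prices adds at least as much to $V$ as to the logarithmic sum. Our lower bounds rest on this observation.

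**Lemma 1.** *Run an edge-ascending open auction for $n$ bids, and put $a_t=p^t(P_t)$ and $b_t=p^n(P_t)$. Let $J$ be a set of bids with total money $D>0$. If $\sum_{t\in J}\mu_ta_t\le A$ and $\sum_{t\in J}\mu_t/b_t\le F$, then*

$$V(p^n)\ge D\ln\frac{D^2}{AF}.$$

**Proof.** Multiply the feasibility inequality for $p^{t-1}$ at edge $e$ by $p^t_e-p^{t-1}_e\ge0$, and sum over $e$:

$$V(p^t)-V(p^{t-1})\ \ge\ \sum_{\tau<t}\mu_\tau\left(\frac{p^t(P_\tau)}{p^{t-1}(P_\tau)}-1\right)\ \ge\ \sum_{\tau<t}\mu_\tau\ln\frac{p^t(P_\tau)}{p^{t-1}(P_\tau)}.$$

Summing over $t$ gives $V(p^n)\ge\sum_t\mu_t\ln(b_t/a_t)$. Every term is nonnegative, so we may keep only those in $J$. By Jensen's inequality, $\sum_J\mu_t\ln a_t\le D\ln(A/D)$ and $\sum_J\mu_t\ln(1/b_t)\le D\ln(F/D)$. ∎

The monotonicity in the next lemma is essentially known [7,10]. The inequality is the "be the leader" argument of online learning [12].

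**Lemma 2.** *On a single-source tree, one can choose equilibria $x^t$, depending only on the first $t$ bids, so that no route price decreases. Moreover,*

$$\sum_{t\le n}\mu_t\ln\frac{x^n(P_t)}{x^t(P_t)}\le M_n .$$

**Proof.** Let $w_e$ be the money of the sinks at the lower end of $e$. For $u>0$ define, from the leaves upwards,

$$S_e(u)=\frac{w_e}{u}+\sum_{e'\text{ child of }e}\min\{c_{e'},S_{e'}(u)\},\qquad \theta_e=\inf\{u>0:S_e(u)\le c_e\}.$$

Each $S_e$ is continuous and nonincreasing, and tends to 0 as $u\to\infty$. Let $S_e(0)$ be its limit at 0, possibly infinite.

Choose edge prices so that the path from the root through $e$ costs $\pi_e$, the largest $\theta$ on that path. Let $\pi'$ be the cost of the path above $e$. Induction from the leaves shows that the load of $e$ is $S_e(\pi_e)=\min\{c_e,S_e(\pi')\}$. If $e$ has a positive price, then $\pi_e=\theta_e>0$ and the load is $c_e$. So these prices are an equilibrium. Each $\theta_e$ is nondecreasing in the budgets, and hence so is each route price.

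Since $x^{t-1}$ minimizes $\Phi_{t-1}$, we have $\Phi_t(x^t)\ge\Phi_{t-1}(x^{t-1})-\mu_t\ln x^t(P_t)$. Sum over $t$, using $\Phi_0(x^0)=0$ and $V(x^n)=M_n$. ∎

## 7. The adversary and the auction

Lemma 1 suggests a strategy for each side. The adversary wants most of the money to enter on routes that are cheap now and must become expensive later. The auction wants to raise prices in anticipation, without putting much value on edges that will stay underused. This contest leads to the following results.

**Theorem 1.** *Take a rooted tree with Strahler number $s\ge16$, the source at its root and a sink at every leaf. Let $\ell=\ln\ln s$.*

*(a) There are integer capacities for which every edge-ascending open auction has factor at least $\ell-\ln\ell-O(1)$.*

*(b) For all capacities, some edge-ascending open auction has factor at most $\ell+\ln\ell+O(1)$.*

*In particular, the optimal worst-case factor over single-source trees with at most $m$ edges is $\approx\ln\ln\ln m$.*

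**Theorem 2.** *Consider trees with at most $m$ edges and at most $k\le m$ sources, where sinks may be at any vertex. The optimal worst-case factor of open auctions is*

*(a) $\approx\ln\ln(k+\ln m)$ if they are edge-ascending;*

*(b) $\approx\ln\ln k$ if they are route-ascending, and exactly 1 in this case when $k=1$.*

*Over all networks with at most $m$ edges and fixed routes, the optimal worst-case edge-ascending factor is $\approx\ln\ln m$. This lower bound holds already on acyclic graphs with one source.*

For an open auction that may lower prices, define its *roll-back* after $n$ bids as $\sum_{t\le n}\sum_e c_e(p_e^{t-1}-p_e^t)^+$.

**Theorem 3.** *Let $0<\epsilon\le1$ and $\ell=\ln\ln\ln m\ge1$. Every single-source tree with at most $m$ edges has an open auction with factor $1+\epsilon$ and roll-back $O\big((\ell+\ln(1/\epsilon))/\epsilon\big)M_n$. On some such tree, every open auction with factor $1+\epsilon$ has roll-back at least $(\ell-\ln\ell-O(1))M_n$ on some bid sequence.*

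### 7.1. Subroutine **fill**

Fix an integer $R\ge3$ and a tree with $s\ge2^{10R}$. Put

$$\eta=\frac1{2R\,4^R},\qquad h=\frac R\eta=2R^24^R,\qquad s_0=1,\qquad s_j=s_{j-1}+jR .$$

Then $s_h\le Rh^2=4R^516^R\le s$.

Call two edges *incomparable* if neither is below the other. For $a\ge1$, an edge with $\sigma\ge a+1$ has two incomparable edges with $\sigma\ge a$ strictly below it. To find them, descend until no child has $\sigma\ge a+1$. By iteration, an edge with $\sigma\ge s_j$ has $2^{jR}\ge(2R)^j+1$ pairwise incomparable edges with $\sigma\ge s_{j-1}$ strictly below it.

We assign *levels* to some edges as follows.

- Give level $h$ to one edge with $\sigma\ge s_h$.
- Below each edge $e$ of level $j\ge1$, choose $(2R)^j+1$ edges as above. All but one are the *successors* of $e$ and get level $j-1$. A leaf reached through the remaining edge is the *own sink* of $e$.
- The own sink of a level 0 edge is any leaf reached through it.

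An edge of level $j$ gets capacity $(2R)^j$. Every edge without a level gets capacity $R(2R)^h$. The route to the own sink of a level $j$ edge contains one edge of each level $j,\dots,h$ and none of a smaller level.

The adversary keeps two running totals for each edge:

$$M_e=\sum_{t:\,e\in P_t}\mu_t,\qquad A_e=\sum_{t:\,e\in P_t}\mu_t\,p^t_e .$$

It calls Algorithm 1 on the edge of level $h$. Here $p$ always denotes the latest posted prices.

**Algorithm 1.** Subroutine fill(e)

```
1: if e has level 0 then the own sink of e bids 1; return
2: repeat
3:     fill(an unused successor of e)
4:     if c_e p_e ≥ R A_e + η M_e then return
5: until M_e ≥ c_e − c_e/R
6: the own sink of e bids D_e = c_e − M_e; return
```

The bids in line 1 are called *seeds*. We put $D_e=0$ if line 6 is not reached. A call at a positive level ends with one of two events.

**E1** (line 4). The auction has put a high price on $e$. The adversary leaves, and no later bid uses that edge.

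**E2** (line 6). The price of $e$ has stayed low. The adversary tops up the money below $e$ to $c_e$, so that this one edge accounts for all of it.

We will show that the following invariants hold when fill$(e)$ returns.

**I1.** $1\le M_e\le c_e$.

**I2.** Some set of edges of total capacity $M_e$ meets the route of every bid made during the call.

**I3.** If $e$ has positive level, then $RA_e+\eta M_e\le c_ep_e+D_e$.

### 7.2. Subroutine **deposit**

Our auction posts $p=q+z$, where $q$ is a *reserve price* and $z$ is a *surcharge*. Both start at zero. Each route $P_i$ has a set $K_i\subseteq P_i$ of at most $d$ *key edges*, chosen in Section 8. Write $y_e=c_eq_e$.

**Algorithm 2.** Response to a bid $\mu$ by buyer $i$

```
1: deposit(i, μ)
2: for each e in P_i, in any order:
3:     raise z_e continuously as long as f_e(q + z) > c_e
4: post p = q + z

deposit(i, μ), which does nothing if K_i is empty:
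5: add μ/d to y_e for each e in K_i
6: multiply y_e by exp(λ/c_e) for each e in K_i, where λ > 0
   is chosen so that this line adds μ to the sum of the y_e
```

Lines 3 and 6 each solve a monotone equation in one variable. We measure only the factor, and treat these solutions as exact.

## 8. Analysis

### 8.1. The lower bound

**Lemma 3.** *Subroutine fill never runs out of successors, and it satisfies I1–I3.*

**Proof.** We use induction on the level. Level 0 is immediate, with the set $\{e\}$ in I2.

At a positive level, each call in line 3 brings between 1 and $c_e/(2R)$ money. The $c_e$ successors therefore suffice. Each such call starts with $M_e<c_e-c_e/R$, and so ends with $M_e<c_e-c_e/(2R)$. This proves I1. It also shows that in event E2,

$$\frac{c_e}{2R}<D_e\le\frac{c_e}{R}.\tag{1}$$

In event E1, take the union of the successors' sets for I2. The test in line 4 is I3.

In event E2 the final value of $M_e$ is $c_e$, so $\{e\}$ serves for I2. For I3, follow the quantity $B=RA_e+\eta c_e$, which starts at $\eta c_e$.

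Suppose a call in line 3 brings money $\mu$, changes $B$ to $B'$, and ends with price $p_e$. Prices only rise, so $B'\le B+R\mu p_e$. The test in line 4 fails, so $c_ep_e<B'$. With $u=R\mu/c_e\le1/2$, we obtain

$$B'\le\frac{B}{1-u}\le4^uB .$$

The values of $u$ sum to at most $R$. Hence, just before line 6,

$$B\le\eta4^Rc_e=\frac{c_e}{2R}<D_e.$$

By (1), the last bid adds $RD_ep_e\le c_ep_e$ to $B$, where $p_e$ is now the price after that bid. The final value of $B$ is the left side of I3. ∎

**Proof of Theorem 1(a).** Take $R=\lfloor(\log_2s)/10\rfloor$. If $R<3$, then $s$ is bounded and there is nothing to prove.

Run the adversary. Let $p$ be the final prices, $M$ the total money, and $\rho=V(p)/M\ge1$. Let $S$ be the seed money, so that the remaining money is $D=M-S=\sum_eD_e$. Let $A$ be the sum of $A_e$ over all edges except those of level 0.

No bid uses $e$ after fill$(e)$ returns, so I3 still holds at the end. It holds trivially for edges of positive level that were never called. For an edge without a level, $M\le(2R)^h$ gives $RA_e\le RMp_e\le c_ep_e$.

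Each seed crosses $h$ edges of positive level, and $\eta h=R$. Summing the inequalities over the edges therefore gives

$$R(A+S)\le V(p)+D\le(\rho+1)M .$$

With $\delta=(\rho+1)/R$, this says that $A\le\delta M$ and $D\ge(1-\delta)M$.

Let $J$ be the set of bids that are not seeds. Their routes avoid level 0, so $\sum_J\mu_ta_t\le A$ in the notation of Lemma 1. By I2 for the top call and feasibility of $p$, we have $\sum_J\mu_t/b_t\le M$. If $\delta\le1/4$, Lemma 1 gives

$$\rho\ \ge\ (1-\delta)\ln\frac{(1-\delta)^2}{\delta}\ \ge\ \ln\frac1\delta-\delta\ln\frac1\delta-2\delta\ \ge\ \ln\frac1\delta-1 .$$

If $\delta>1/4$, then $\rho\ge\ln(1/\delta)-1$ holds because $\rho\ge1$. In both cases

$$\rho+\ln(\rho+1)\ge\ln R-1=\ell-O(1).$$

Either $\rho>\ell$, or $\ln(\rho+1)\le\ln\ell+\ln2$. Thus $\rho\ge\ell-\ln\ell-O(1)$. ∎

### 8.2. The upper bound

Let $C\ge1$. Call a rule for the reserve prices $q^t$ *$C$-good* if it has two properties on every bid sequence.

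**G1.** No route price under $q^t$ decreases, $q^t(P_t)>0$, and $V(q^t)\le3M_t$.

**G2.** For every $n$ there are $\kappa_1,\dots,\kappa_n\in(0,1]$ with $\sum_t\mu_t\ln(1/\kappa_t)\le2M_n$, such that the flows $g_t=\kappa_t\mu_t/q^t(P_t)$ on the routes $P_t$ put at most $Cc_e$ on every edge $e$.

For any prices $p$ that are positive on these routes, G2 and Jensen's inequality give

$$\sum_{t\le n}\mu_t\ln\frac{p(P_t)}{q^t(P_t)}=\sum_t\mu_t\ln\frac1{\kappa_t}+\sum_t\mu_t\ln\frac{g_t\,p(P_t)}{\mu_t}\le M_n\left(2+\ln\frac{C\,V(p)}{M_n}\right).\tag{2}$$

**Lemma 4.** *With any $C$-good rule in line 1, Algorithm 2 is a route-ascending open auction with factor at most $x+\ln(2x)$, where $x=5+\ln C$. If no reserve price decreases, it is edge-ascending.*

**Proof.** No route price falls, so only edges on the new bid's route can become overloaded. Raising a surcharge increases no load. One pass therefore restores feasibility.

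While $z_e$ rises we have $c_e\le f_e$, and $f_e$ is the derivative of $\sum_{\tau\le t}\mu_\tau\ln p(P_\tau)$ with respect to $z_e$. Hence

$$V(z^t)-V(z^{t-1})\le\sum_{\tau\le t}\mu_\tau\ln\frac{p^t(P_\tau)}{(q^t+z^{t-1})(P_\tau)} .$$

The denominator is at least $p^{t-1}(P_\tau)$ for $\tau<t$, and at least $q^t(P_t)$ for $\tau=t$. Summing over $t$ gives

$$V(z^n)\le\sum_{t\le n}\mu_t\ln\frac{p^n(P_t)}{q^t(P_t)}.$$

By G1 and (2), the ratio $v=V(p^n)/M_n$ satisfies $v\le x+\ln v$. Since $\ln v\le v/2$, we get $v\le2x$, and then $v\le x+\ln(2x)$. ∎

In the next lemma, $K_t$ is the key set of bid $t$, and the sums run over bids $t\le n$ with $K_t\neq\emptyset$.

**Lemma 5.** *Let $\Lambda=2\ln(4d)$. Subroutine deposit gives $V(q^n)\le2M_n$, and there are $\kappa_t\in(0,1]$ with*

$$\sum_t\mu_t\ln\frac1{\kappa_t}\le M_n,\qquad \sum_{t:\,e\in K_t}\frac{\kappa_t\mu_t}{q^t(K_t)}\le\Lambda c_e\quad\text{for all } e.$$

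**Proof.** Let $M'\le M_n$ be the money of these bids, which we may assume positive. Let $Y_e$ be the final value of $y_e$. Lines 5 and 6 each add at most $\mu_t$, so $\sum_eY_e\le2M'$.

Let $u_{te}$ be the value of $y_e$ between lines 5 and 6 of bid $t$, and let $\lambda_t$ be the number chosen in line 6. Put

$$\kappa_t=\min_{e\in K_t}(u_{te}/Y_e)^{1/\Lambda}.$$

Line 6 gives $\mu_t=\sum_{e\in K_t}y^t_e\,(1-\exp(-\lambda_t/c_e))\le\lambda_t\,q^t(K_t)$. For fixed $e$, the intervals $[u_{te},u_{te}\exp(\lambda_t/c_e)]$ lie in $(0,Y_e]$ and have disjoint interiors. Therefore

$$\sum_{t:\,e\in K_t}\frac{\kappa_t\lambda_t}{c_e}\le\int_0^{Y_e}\Big(\frac y{Y_e}\Big)^{1/\Lambda}\frac{dy}y=\Lambda ,$$

which proves the second inequality.

The intervals $[u_{te}-\mu_t/d,\,u_{te}]$ also have disjoint interiors. Therefore

$$\sum_t\mu_t\kappa_t^{-\Lambda/2}\le\sum_e\sum_{t:\,e\in K_t}\mu_t\sqrt{\frac{Y_e}{u_{te}}}\le d\sum_e\int_0^{Y_e}\sqrt{\frac{Y_e}y}\,dy\le4dM' .$$

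Jensen's inequality gives $\frac\Lambda2\sum_t\mu_t\ln(1/\kappa_t)\le M'\ln(4d)$, which proves the first. ∎

It remains to choose few keys. A *chain* is a sequence of distinct edges.

**Lemma 6.** *Suppose that each edge lies on at most two chains of a given family, and that each route is a union of at most $d$ nonempty prefixes of these chains. Then keys can be chosen so that deposit is $16\ln(4d)$-good.*

**Proof.** In each chain, mark the first edge. Then repeatedly mark the next edge whose capacity is less than half that of the last marked edge. The keys of a route are the last marked edges of its prefixes, one for each prefix.

Fix an edge $e$ on a chain, and let $e'$ be the last marked edge at or before it. Then $c_{e'}\le2c_e$. A prefix containing $e$ has its key among the marked edges from $e'$ onwards. These have total capacity at most $2c_{e'}\le4c_e$.

By Lemma 5 and $q^t(P_t)\ge q^t(K_t)$, the flows $g_t$ that reach $e$ through this chain total at most $4\Lambda c_e$. Two chains give $8\Lambda c_e$. The other requirements follow directly from Lemma 5 and lines 5–6. ∎

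**Proof of Theorem 1(b).** An edge has at most one child with the same value of $\sigma$. The edges therefore split into maximal downward paths of constant $\sigma$, which we take as the chains. A route meets at most $s$ of them, each in a prefix. Apply Lemmas 6 and 4 with $d=s$. The last sentence of the theorem follows from the remark after Definition 2. ∎

### 8.3. Multiple sources

**Proof of Theorem 2.** *Lower bounds.* Take a path of $2^L$ edges of capacity 1, where $L\ge1$. Give every dyadic interval of edges a buyer whose source is its left end. There are $2^L$ sources. Every single edge is a route, so a route-ascending auction is edge-ascending here.

Let $I_1$ be the whole path. For $t=1,\dots,L$, the buyer of $I_t$ bids 1, and $I_{t+1}$ is the cheaper half of $I_t$ under $p^t$. The discarded halves are disjoint, and $a_t\le2p^L(I_t\setminus I_{t+1})$. Hence $\sum_ta_t\le2V(p^L)$. All $L$ routes contain the single edge $I_{L+1}$, so $\sum_t1/b_t\le1$.

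For an auction with factor $\rho$, Lemma 1 gives

$$\rho\ge\ln\frac{L}{2\rho}.$$

Taking $L=\lfloor\log_2k\rfloor$ proves the lower bound in (b). Together with Theorem 1, it proves the one in (a), because $\max\{k,\ln m\}\ge(k+\ln m)/2$.

For the acyclic graph, join a new source to the left end of every edge by an edge of capacity $L$. Each route enters its interval through the corresponding new edge. The new edges contribute at most their own value to $\sum_ta_t$. The same calculation therefore applies to edge-ascending auctions, with $2^{L+1}$ edges in all.

*Upper bounds.* In an arbitrary network take $K_i=P_i$ and $d=m$. Lemma 5 shows that deposit is $2\ln(4m)$-good, and Lemma 4 applies.

In a tree, let the *core* be the smallest subtree containing all sources. Cut it into segments at the sources and at its vertices of degree at least 3. Every leaf of the core is a source, so there are fewer than $2k$ segments. Each segment gives two chains, one in each direction. The core part of a route is a union of at most $2k$ prefixes of these chains.

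Contracting the core leaves a single-source tree, and the rest of each route is a path from its root. Adding the constant-$\sigma$ chains of that tree gives $d\le2k+\log_2(m+1)$. Lemmas 6 and 4 now prove (a).

For (b), the case $k=1$ is Lemma 2. In general, set the reserve prices in two parts.

- On the core, run deposit for the core parts of the routes, with $d=2k$ and the keys of Lemma 6.
- Outside the core, use the equilibrium $x^t$ of Lemma 2 for the contracted tree and the bids that leave the core.

This rule satisfies G1, since its value is at most $2M_t+M_t$.

For G2, multiply the $\kappa_t$ of Lemma 5 by $x^t(P_t)/x^n(P_t)$. If either part of the route is empty, read the corresponding multiplier as 1. Lemmas 5 and 2 give $\sum_t\mu_t\ln(1/\kappa_t)\le2M_n$.

On a core edge the flows $g_t$ total at most $16\ln(8k)\,c_e$, as in Lemma 6. A bid that leaves the core has $g_t\le\mu_t/x^n(P_t)$, so on any other edge the flows total at most $c_e$. The rule is thus $16\ln(8k)$-good, and Lemma 4 finishes the proof. ∎

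### 8.4. Price roll-backs

**Proof of Theorem 3.** Given an open auction, replace each edge price by its running maximum. The result is an edge-ascending open auction, whose value is at most the original value plus the roll-back. The lower bound now follows from the proof of Theorem 1(a).

For the upper bound, let $q^t$ be the reserve prices used for Theorem 1(b). They never decrease, and they are $C$-good with $\ln C\le\ell+O(1)$. Post $p^t=\epsilon q^t+z^t$, where $z^0=0$ and $z^t$ minimizes

$$\sum_ec_e\left[(z_e-z^{t-1}_e)^+-\frac{(z^{t-1}_e-z_e)^+}{1+\epsilon}\right]-\sum_{\tau\le t}\mu_\tau\ln\big((\epsilon q^t+z)(P_\tau)\big)$$

over $z\ge0$. This function is continuous and tends to infinity with $z$, so a minimizer exists.

The first sum has slopes $c_e/(1+\epsilon)$ and $c_e$ in $z_e$. At a minimizer, therefore, $f_e\le c_e$ for every $e$, and $f_e\ge c_e/(1+\epsilon)$ whenever $z_e>0$. So $p^t$ is feasible and $V(z^t)\le(1+\epsilon)M_t$. With G1, this gives $V(p^t)\le(1+4\epsilon)M_t$.

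Let $U$ and $W$ be the total upward and downward movements of $z$, weighted by capacity. Compare the objective at $z^t$ with its value at $z^{t-1}$, and sum over $t$ as in Lemma 4. By (2),

$$U-\frac W{1+\epsilon}\le\sum_{t\le n}\mu_t\ln\frac{p^n(P_t)}{\epsilon q^t(P_t)}\le M_n\left(2+\ln\frac{5C}\epsilon\right).$$

Since $U\ge W$, it follows that $W\le(1+1/\epsilon)(2+\ln(5C/\epsilon))M_n$. The roll-back of $p$ is at most $W$. Finally, replace $\epsilon$ by $\epsilon/4$. ∎

## 9. Discussion

Theorem 1 identifies the feature of a tree that obstructs edge-ascending open auctions. A family of single-source trees admits a constant factor for all capacities exactly when its Strahler numbers are bounded. The factor grows very slowly, and Theorem 3 shows that a correspondingly small amount of price reduction restores near-equilibrium.

Three questions remain. The first is to close the additive gap of $2\ln\ell+O(1)$ between the bounds. The second is to find the optimal factor for single-source graphs in which buyers choose their routes. Our tree lower bound applies there, but the acyclic example of Section 8.3 uses fixed routes. The third concerns aggregate notions of approximate equilibrium, such as that of [8], which allow some buyers to go unserved. Our lower bounds use a guarantee for every buyer and do not cover these notions.
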